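# Two Half Spaces Make Petri Net Invariant Synthesis Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based verification fixes a Boolean combination of linear inequalities and searches for coefficients that turn it into an inductive invariant excluding a given state. We prove that this problem is undecidable for Petri nets, with their usual integer markings, already for a conjunction of two inequalities. The same holds for every Boolean template that depends on at least two of its inequalities, both for reachability and for coverability.

For each template, the nets in our reduction have a fixed number of places and transitions, and finitely many reachable markings. The hard computation takes place on unreachable markings that an invariant of the given shape is forced to contain. As a consequence, the least number of inequalities in a separating inductive invariant is not computable. Templates with a single inequality are not covered by our results.

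## 1 Introduction

A program is safe if none of its executions enters a bad state. The usual certificate of safety is an inductive invariant: a set of states that contains the initial state, is closed under the steps of the program, and avoids the bad states. A widely used way of finding one is to fix a *template*, such as

$$k_1\cdot m\ge c_1\ \wedge\ k_2\cdot m\ge c_2,$$

and to let a constraint solver determine the coefficients [3, 7].

In two settings, the existence of suitable coefficients is known to be decidable for programs with linear arithmetic [14, 15]. If states and coefficients are real, the question is a sentence in the theory of real closed fields. If states are integral and the vectors $k_i$ are given, it is a sentence of Presburger arithmetic. Neither argument applies when states are integral and the $k_i$ are unknown.

Petri nets are a natural place to hope for decidability in this remaining setting. Their transitions only test lower bounds and add constants. Their reachability problem is decidable, and every unreachable marking is excluded by a Presburger-definable inductive invariant [10]. Chini and Furbach [2] studied the template with one inequality, the *inductive half spaces*. They showed that integrality yields useful half spaces that continuous methods miss, gave a semi-decision procedure for finding them, and asked whether the problem is decidable.

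We answer the corresponding question for all larger templates: as soon as two inequalities matter, synthesis is undecidable. Our contributions are the following.

- For every Boolean template that depends on at least two inequalities, the existence of a separating inductive invariant is complete for the recursively enumerable problems. This includes the intersection and the union of two half spaces.
- For every $r\ge2$, it is undecidable whether some Boolean combination of at most $r$ half spaces is a separating inductive invariant.
- No algorithm distinguishes nets with a separating inductive intersection of two half spaces from nets without any closed convex separating inductive invariant. Undecidability for all convex domains in between follows, in particular for polyhedra.

In each case, we only need bounded nets with a fixed number of places and transitions, in which the target is not coverable.

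*Related Work.* Sankaranarayanan, Sipma, and Manna [17] generate linear invariants of Petri nets by reasoning over the reals. Triebel and Sürmeli [19] investigate when a single inequality is inductive over the integers, and [2] builds on their work.

Undecidability of invariant synthesis is known for more expressive programs and invariants of unrestricted size. Shoham [18] proves it for quantifier-free linear integer arithmetic, and Fijalkow et al. [5] for affine programs and unions of polyhedra. Closest to our work, Monniaux proves it for convex polyhedra, first with a quadratic guard [13] and recently for linear programs [15]. His programs test for equality and add variables to each other, and the number of inequalities in his invariants grows with the simulated run. Petri nets have neither operation, and our number of inequalities is fixed.

We borrow several ideas. Reaching a bad state through an unbounded direction of a convex invariant is due to Monniaux [13, 15]. Raising a token budget after each lossless simulation comes from the boundedness problem for reset nets and lossy counter machines [4, 12]. The use of Hilbert's tenth problem for Petri nets goes back to Rabin and Hack [8]. The reduction to squares is standard, see for instance [9]. Our normal form for templates rests on a fact about essential variables in the line of Salomaa [16] and Breitbart [1].

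*Outline.* Section 2 states the results. Section 3 encodes Diophantine equations into counter machines. Section 4 simulates these machines with Petri net transitions and averages. Section 5 forces an invariant to take those averages and completes the proof. Two auxiliary lemmas are proved in the appendix.

## 2 Linear Safety Verification with Templates

For a vector $x$ over $\mathbb N$, we write $|x|$ for the sum of its entries. Unit vectors are denoted by $e_i$.

*Petri Nets.* A Petri net has a finite set $P$ of places and finitely many transitions $t=(t^-,t^+)\in\mathbb N^P\times\mathbb N^P$. A marking $m\in\mathbb N^P$ enables $t$ if $m\ge t^-$, and firing $t$ yields $m-t^-+t^+$. A set of markings is *inductive* if it is closed under firing. We write ${\uparrow}m$ for the set of markings $m'\ge m$.

*Templates.* A half space is an inequality $k\cdot m\ge c$ with $k\in\mathbb Z^P$ and $c\in\mathbb Z$. Rational coefficients define the same sets. A *template* is a function $\varphi:\{0,1\}^r\to\{0,1\}$. Given $r$ half spaces, let $\chi(m)\in\{0,1\}^r$ record which of them contain $m$. A *$\varphi$-set* is a set of the form

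$$\{m\in\mathbb N^P\mid\varphi(\chi(m))=1\}.$$

Half spaces are closed under complement. Hence permuting or negating the variables of $\varphi$, or deleting variables on which it does not depend, leaves the class of $\varphi$-sets unchanged.

A set of markings is *closed convex* if it equals $\Omega\cap\mathbb N^P$ for a closed convex $\Omega\subseteq\mathbb R^P$.

*Example.* Suppose a closed convex invariant contains $(2,0,0)$ and $(0,2,2n)$. Then it contains their midpoint $(1,1,n)$. A transition with $t^-=(1,1,0)$ is enabled at the midpoint, but at neither of the two given markings. Read the first two places as a control state. The invariant has then entered a new state and halved the third place, although no transition does so. Our simulation is built from such steps.

*Linear Safety Verification.* Given a net and markings $m_0,m_f$, an inductive set is *separating* if it contains $m_0$ but not $m_f$. Each template defines two problems.

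- $\mathsf{LSV}_\varphi(\mathsf R)$: Is there a separating inductive $\varphi$-set?
- $\mathsf{LSV}_\varphi(\mathsf C)$: Is there an inductive $\varphi$-set that contains $m_0$ and is disjoint from ${\uparrow}m_f$?

The problems of [2] are the case $\varphi(x)=x$. Our main result is the following reduction.

**Theorem 1.** *Let $\varphi$ depend on exactly $r\ge2$ variables, and let $U\subseteq\mathbb N$ be recursively enumerable. From $p\in\mathbb N$ one can compute a Petri net $N_p$ with markings $m_0,m_f$ such that:*

1. *If $p\in U$, some inductive $\varphi$-set contains $m_0$ and is disjoint from ${\uparrow}m_f$.*
2. *If $p\notin U$, no separating inductive set is a Boolean combination of at most $r$ half spaces, and none is closed convex.*
3. *The places, the number of transitions, $m_0$, and $m_f$ do not depend on $p$. Finitely many markings are reachable from $m_0$, and none of them lies in ${\uparrow}m_f$.*

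**Corollary 2.** *The following statements hold, even for bounded nets in which $m_f$ is not coverable.*

1. *If $\varphi$ depends on at least two variables, then $\mathsf{LSV}_\varphi(\mathsf R)$ and $\mathsf{LSV}_\varphi(\mathsf C)$ are complete for the recursively enumerable problems. The coefficients needed in positive instances have no computable bound.*
2. *For each $r\ge2$, it is undecidable whether a Boolean combination of at most $r$ half spaces is separating and inductive. The least number of half spaces in a separating inductive Boolean combination is not computable.*
3. *The existence of a separating inductive set is undecidable for every class of closed convex sets that contains all intersections of two half spaces.*

*Proof.* Choose $U$ to be complete and apply Theorem 1, with a conjunction as $\varphi$ for the last two statements. Once the coefficients are given, all requirements on a $\varphi$-set are Presburger sentences. Enumerating coefficients is therefore a semi-decision procedure, and a computable bound would make it a decision procedure. The least number in the second statement exists, since the finite reachability set is itself a Boolean combination of half spaces. ∎

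## 3 Conservative Machines

We begin with an undecidability result for a stronger model, in which each control location may have its own inequality.

A *conservative machine* has $d$ counters, a finite set of locations including $\mathit{in}$ and $\mathit{fin}$, and rules numbered $1,\dots,E$. Rule $j$ consists of

- a source location $\mathrm{src}(j)$ and a target location $\mathrm{tgt}(j)$,
- a *base* $(g_j,g'_j)\in\mathbb N^d\times\mathbb N^d$ with $|g_j|=|g'_j|$, and
- a finite set $\Pi_j\subseteq\mathbb N^d\times\mathbb N^d$ of *periods* $(u,v)$ with $|u|=|v|>0$.

For all multiplicities $z_{u,v}\in\mathbb N$, the rule permits the step

$$\Big(\mathrm{src}(j),\ g_j+\sum_{(u,v)\in\Pi_j}z_{u,v}\,u\Big)\ \longrightarrow\ \Big(\mathrm{tgt}(j),\ g'_j+\sum_{(u,v)\in\Pi_j}z_{u,v}\,v\Big).$$

Steps preserve the sum of the counters. We require that $E$ is the only rule with target $\mathit{fin}$. The machine *accepts* $n$ if it can reach $\mathit{fin}$ from $(\mathit{in},ne_1)$.

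By the theorem of Ginsburg and Spanier [6], a Presburger-definable subset of $\mathbb N^{2d}$ is effectively a finite union of sets of the form $b+\mathbb N\pi_1+\dots+\mathbb N\pi_l$. If the subset is a relation preserving the sum of the counters, then so are its bases and periods. After deleting zero periods, any such relation can thus be written as finitely many rules.

**Definition 3.** A *barrier* of size $n\ge1$ is a family of vectors $f_\ell\in\mathbb Z^d$, one for each location, with $f_{\mathit{fin}}=(1,\dots,1)$, such that

$$\{(\ell,x)\mid |x|=n,\ f_\ell\cdot x\le0\}$$

contains $(\mathit{in},ne_1)$ and is closed under steps.

The next machine enumerates candidate solutions of a Diophantine system and moves on only after refuting the current one. A barrier has to track its arithmetic only at one true solution. There, multiplication by an unknown is multiplication by a constant.

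**Lemma 4.** *From $p$ one can compute a conservative machine $M_p$ with the following properties. If $p\notin U$, it accepts every $n\ge p$. If $p\in U$, it has a barrier of some size $n\ge p$. Only the bases of two rules depend on $p$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is an integer polynomial $F$ such that $p\in U$ if and only if $F(p,\cdot)$ has a zero over $\mathbb N$. Move the negative terms to the other side, introduce variables for subterms, and replace products using $(x+y)^2=x^2+2xy+y^2$. This gives a fixed system in variables $a=(a_0,\dots,a_s)$, consisting of linear equations $L(a)$ and equations $a_j=a_i^2$ with $i,j\ge1$. It has a solution over $\mathbb N$ with $a_0=p$ exactly when $p\in U$.

The first counter of $M_p$ is a store. The others are $a_0,\dots,a_s,\mathit{cnt},\mathit{acc}$. In each step, unmentioned counters keep their values, except that the store makes up the balance. All counters must remain non-negative. For a counter vector $x$, put $H=\lfloor(|x|-a_0)/(s+3)\rfloor$. There is one location $\mathit{check}=\mathit{check}_{i,j,\varepsilon}$ for each equation $a_j=a_i^2$ and each $\varepsilon\in\{1,-1\}$. The steps are:

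1. $\mathit{in}\to\mathit{main}$: if only the store is occupied, set $a_0:=p$.
2. $\mathit{main}\to\mathit{next}$, if $L(a)$ fails.
3. $\mathit{main}\to\mathit{check}$: set $\mathit{cnt}$ and $\mathit{acc}$ to $0$.
4. $\mathit{check}\to\mathit{check}$: add $1$ to $\mathit{cnt}$ and $a_i$ to $\mathit{acc}$.
5. $\mathit{check}\to\mathit{next}$: if $\varepsilon(a_i-\mathit{cnt})\ge0$ and $\varepsilon(\mathit{acc}-a_j)>0$, set $\mathit{cnt}$ and $\mathit{acc}$ to $0$.
6. $\mathit{next}\to\mathit{main}$: if $(a_1,\dots,a_s)$ is an element of $[0,H]^s$ other than the last, replace it by its lexicographic successor in this box.
7. $\mathit{next}\to\mathit{done}$, if $a_1=\dots=a_s=H$.
8. $\mathit{done}\to\mathit{fin}$, if $a_0\ge p$.

Steps 2–7 are Presburger-definable and independent of $p$. Step 1 is a single rule with base $(pe_1,pe_{a_0})$ and period $(e_1,e_1)$. Step 8 is a single rule with base $(pe_{a_0},pe_{a_0})$ and all periods $(e_l,e_l)$. We give it the number $E$.

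Let $p\notin U$ and $n\ge p$. After step 1, the machine can refute every tuple in the box in turn. If $L(a)$ fails, it uses step 2. If $a_j>a_i^2$ for one of the quadratic equations, it chooses $\varepsilon=-1$ and performs step 4 exactly $a_i$ times. If $a_j<a_i^2$, it chooses $\varepsilon=1$ and stops as soon as $\mathit{acc}>a_j$. In both cases step 5 then applies. Throughout, $\mathit{cnt}\le H$ and $\mathit{acc}\le2H$, so at most $p+(s+3)H\le n$ tokens lie outside the store. Hence $n$ is accepted.

Now let $a^*$ be a solution with $a^*_0=p$. Choose $n>p$ so large that $\lfloor(n-p)/(s+3)\rfloor\ge a^*_i$ for all $i\ge1$. Among the vectors of sum $n$, allow all at $\mathit{in}$, none at $\mathit{fin}$, and the following elsewhere:

$$\begin{aligned}
\mathit{main}&:\ a\le_{\rm lex}a^*, &\qquad \mathit{check}&:\ \big(a,\ \varepsilon(\mathit{acc}-a_i^*\,\mathit{cnt})\big)\le_{\rm lex}(a^*,0),\\
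\mathit{next}&:\ a<_{\rm lex}a^*, & \mathit{done}&:\ a_0<p.
\end{aligned}$$

Steps 1–4 and 8 clearly respect these conditions. Step 5 is impossible when $a=a^*$, because its first guard gives

$$\varepsilon(\mathit{acc}-a_j^*)=\varepsilon(\mathit{acc}-a_i^*\,\mathit{cnt})-a_i^*\,\varepsilon(a_i^*-\mathit{cnt})\le0.$$

Steps 6 and 7 respect the conditions if $a_0<p$. If $a_0=p$, the box contains $(a_1^*,\dots,a_s^*)$. Then step 6 cannot pass $a^*$, and step 7 is not enabled.

On the finite set of vectors of sum $n$, each condition is equivalent to one integer inequality $f\cdot x\le b$: weight the compared entries by powers of a large number. That inequality is in turn equivalent to $(nf-b(1,\dots,1))\cdot x\le0$. We obtain a barrier. ∎

## 4 Simulation by Averaging

A rule must consume the entire counter vector, whereas a loop in a Petri net may stop early. We use averages to make early stopping lose tokens. The main difficulty is to express this loss, together with all inequalities of a barrier, by only two weight vectors.

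An *averaging system* has a finite set $C$ of counters and finitely many states. Each state has a *mode*, $A$ or $B$, and there is an initial state $o$ of mode $A$. A transition $q\to q':u\mapsto v$, with $u,v\in\mathbb N^C$, leads from $(q,z)$ to $(q',z-u+v)$ whenever $z\ge u$. Some states of mode $A$ are *derived*. Such a state is a formal combination

$$q=\lambda q_1+(1-\lambda)q_2,\qquad 0<\lambda<1,$$

of two distinct non-derived states of mode $A$.

**Definition 5.** A family of sets $J_q\subseteq\mathbb N^C$ is *stable* if $0\in J_o$, the family is closed under transitions, and for each derived state as above, $J_q$ contains all integer vectors $\lambda z_1+(1-\lambda)z_2$ with $z_1\in J_{q_1}$ and $z_2\in J_{q_2}$.

### 4.1 The Construction

We turn $M_p$ into an averaging system $V_p$. Add a dummy rule $0$ with $\mathrm{tgt}(0)=\mathit{in}$ and $\Pi_0=\{(e_1,e_1)\}$. Below, $i$ ranges over $[0,E]$ and $j$ over $[1,E]$. A double index $ij$ is used only when $\mathrm{tgt}(i)=\mathrm{src}(j)$. Set

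$$\gamma_i=E+1+i^2,\qquad K=\gamma_0\gamma_1\cdots\gamma_E,\qquad \lambda_{ij}=j/\gamma_i.$$

Then $K\ge2$, $0<\lambda_{ij}<1$, and $\lambda_{ij}K$ is an integer.

There is a reference counter $\rho$, a counter $x_{i,l}$ for each $l\in[1,d]$, and a counter $y_{i,u,v}$ for each $(u,v)\in\Pi_i$. We identify counters with unit vectors and abbreviate $y_{0,e_1,e_1}$ to $y_0$. For $u\in\mathbb N^d$, define

$$[u]_i=\sum_l u(l)\,x_{i,l},\qquad \langle u\rangle_{ij}=\lambda_{ij}K\,[u]_i+(1-\lambda_{ij})K\,|u|\,\rho.$$

Both maps are additive and take values in $\mathbb N^C$.

The states of mode $B$ are $\mathit{up}$, $\mathit{unpack}_i$, and $\mathit{bad}$. The non-derived states of mode $A$ are $o$, $\mathit{lev}$, $\mathit{ref}$, $\mathit{data}_i$, and $\mathit{pack}_j$. The derived states are

$$\begin{aligned}
\mathit{mix}_{ij}&=\lambda_{ij}\,\mathit{data}_i+(1-\lambda_{ij})\,\mathit{ref},\\
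\mathit{small}_j&=\tfrac1K\,\mathit{pack}_j+(1-\tfrac1K)\,o,\\
\mathit{last}&=\tfrac1K\,\mathit{data}_E+(1-\tfrac1K)\,o.
\end{aligned}$$

The transitions are listed below, for all admissible indices.

| | States | Effect |
|---|---|---|
| T1 | $o\to\mathit{lev}$ | $0\mapsto p\,y_0$ |
| T2 | $\mathit{lev}\to\mathit{up}$, $\ \mathit{up}\to\mathit{ref}$, $\ \mathit{unpack}_i\to\mathit{data}_i$ | $0\mapsto0$ |
| T3 | $\mathit{up}\to\mathit{up}$ | $y_0\mapsto K\rho$ |
| T4 | $\mathit{lev}\to\mathit{unpack}_0$ | $0\mapsto0$ |
| T5 | $\mathit{unpack}_i\to\mathit{unpack}_i$ | $y_{i,u,v}\mapsto K[v]_i$ |
| T6 | $\mathit{mix}_{ij}\to\mathit{pack}_j$ | $\langle g_j\rangle_{ij}\mapsto0$ |
| T7 | $\mathit{pack}_j\to\mathit{pack}_j$ | $\langle u\rangle_{ij}\mapsto K\,y_{j,u,v}$ |
| T8 | $\mathit{small}_j\to\mathit{unpack}_j$ | $0\mapsto K[g'_j]_j$ |
| T9 | $\mathit{last}\to\mathit{lev}$ | $0\mapsto y_0$ |
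| T10 | $\mathit{lev}\to\mathit{lev}$ | $x_{E,l}\mapsto y_0$ |
| T11 | $o\to\mathit{bad}$ | $y_0\mapsto0$ |
| T12 | $\mathit{bad}\to\mathit{bad}$ | $c\mapsto0$ for $c\in C$ |

The state $\mathit{lev}$ holds the current size. Every accepting run of the machine raises it by one.

**Lemma 6.** *If $p\notin U$, every stable family satisfies $ny_0\in J_{\mathit{lev}}$ for all $n\ge p$.*

*Proof.* T1 gives the case $n=p$. Suppose $ny_0\in J_{\mathit{lev}}$. By T2–T5, we have $Kn\rho\in J_{\mathit{ref}}$ and $K[ne_1]_0\in J_{\mathit{data}_0}$.

Assume that $K[x]_i\in J_{\mathit{data}_i}$ with $|x|=n$, and that rule $j$ leads from $(\mathrm{tgt}(i),x)$ to $(\mathrm{tgt}(j),x')$ with multiplicities $z_{u,v}$. Averaging with $Kn\rho$ gives

$$\langle x\rangle_{ij}=\langle g_j\rangle_{ij}+\sum z_{u,v}\langle u\rangle_{ij}\ \in J_{\mathit{mix}_{ij}}.$$

T6 and T7 yield $K\sum z_{u,v}\,y_{j,u,v}\in J_{\mathit{pack}_j}$. Averaging with $0\in J_o$ gives $\sum z_{u,v}\,y_{j,u,v}\in J_{\mathit{small}_j}$. Then T8, T5, and T2 yield $K[x']_j\in J_{\mathit{data}_j}$.

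By Lemma 4, the machine accepts $n$. Following an accepting run, we find $K[x]_E\in J_{\mathit{data}_E}$ for some $x$ with $|x|=n$. Hence $[x]_E\in J_{\mathit{last}}$, and T9 and T10 give $(n+1)y_0\in J_{\mathit{lev}}$. ∎

### 4.2 Two Weight Vectors

For $p\in U$, we construct a stable family with one inequality per state. Its left-hand side depends only on the mode.

**Lemma 7.** *If $p\in U$, there are vectors $w^A,w^B$ of positive integers and integers $c_q$ such that*

$$J_q=\{z\in\mathbb N^C\mid w^{\mathrm{mode}(q)}\cdot z\le c_q\}$$

*is a stable family with $J_{\mathit{bad}}=\emptyset$. Moreover, $c_q=\lambda c_{q_1}+(1-\lambda)c_{q_2}$ for each derived state $q=\lambda q_1+(1-\lambda)q_2$.*

We work with lexicographically ordered triples. The following lemma, proved in Appendix A, converts them to integers.

**Lemma 8.** *Let $W:\mathbb N^C\to\mathbb Z^3$ be additive with $W_1(c)\ge1$ for all counters $c$, and let $\theta\in\mathbb Z^3$. For all sufficiently large integers $R$, the vector $\omega=(R^2,R,1)$ satisfies $\omega\cdot W(c)>0$ for all counters, and*

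$$W(z)\le_{\rm lex}\theta\iff\omega\cdot W(z)\le\omega\cdot\theta\qquad\text{for all }z\in\mathbb N^C.$$

The first entry of a triple will measure size, and the third will evaluate the barrier. The second deals with tokens that belong to the wrong rule. Since $\gamma_i$ is strictly convex in $i$, such tokens create slack in the second entry when the mode changes. The third entry then no longer matters.

*Proof of Lemma 7.* Fix a barrier of size $n\ge p$. Write $f_j$ for its vector at $\mathrm{src}(j)$ and $f'_i$ for its vector at $\mathrm{tgt}(i)$. Define additive maps $W^A,W^B$ by

$$\begin{aligned}
W^A(\rho)=W^B(\rho)=W^A(y_0)&=(1,0,0),\\
W^A(x_{i,l})=W^B(x_{i,l})&=\big(1,\ -\gamma_i,\ \gamma_i f'_i(l)\big),\\
W^A(y_{j,u,v})&=\big(|u|,\ -j|u|,\ j\,f_j\cdot u\big),\\
W^B(y_{i,u,v})&=K\big(|v|,\ -\gamma_i|v|,\ \gamma_i\,f'_i\cdot v\big).
\end{aligned}$$

Put $n_j=n-|g_j|$ and assign the following bounds.

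| State $q$ | Bound $\theta_q$ |
|---|---|
| $o$ | $(0,0,0)$ |
| $\mathit{lev}$ | $(n,0,0)$ |
| $\mathit{up}$, $\mathit{ref}$ | $(Kn,0,0)$ |
| $\mathit{unpack}_i$, $\mathit{data}_i$ | $Kn\,(1,-\gamma_i,0)$ |
| $\mathit{mix}_{ij}$ | $Kn\,(1,-j,0)$ |
| $\mathit{pack}_j$ | $K\,(n_j,\,-jn_j,\,-j\,f_j\cdot g_j)$ |
| $\mathit{small}_j$ | $(n_j,\,-jn_j,\,-j\,f_j\cdot g_j)$ |
| $\mathit{last}$ | $n\,(1,-\gamma_E,0)$ |
| $\mathit{bad}$ | $(-1,0,0)$ |

Let $J_q=\{z\mid W^{\mathrm{mode}(q)}(z)\le_{\rm lex}\theta_q\}$. Then $J_o=\{0\}$ and $J_{\mathit{bad}}=\emptyset$. The bound of each derived state is the corresponding average of bounds, so the family is closed under the required averages. Lemma 8, with one $R$ for all states, gives the form stated in Lemma 7.

It remains to prove closure under transitions. We use three observations.

**(a)** In either mode, every counter has second weight at most $0$. If its second weight is $0$, so is its third. Thus $W(z)\le_{\rm lex}(b,0,0)$ is equivalent to $W_1(z)\le b$.

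**(b)** We have $W^A_1(z)\le W^B_1(z)\le KW^A_1(z)$. Equality on the right forces all tokens onto $y$-counters. Equality on the left forces the $y$-counters to be empty, and then $W^A(z)=W^B(z)$. In particular, $W^A(z)\le_{\rm lex}W^B(z)$ always holds.

**(c)** Since $\lambda_{ij}\gamma_i=j$ and $f'_i=f_j$, we have $W^A(\langle u\rangle_{ij})=K(|u|,-j|u|,j\,f_j\cdot u)$.

T1 respects the family because $p\le n$. T2 does so by (a) and (b). T3 and T10 preserve the first weight in their mode, which suffices by (a). T5 preserves $W^B$. By (c), T7 preserves $W^A$, and T6 subtracts exactly the difference of the two bounds. T11 and T12 are not enabled within the family. Three transitions are left.

*T4.* Let $W^A_1(z)\le n$. By (b), $W^B_1(z)\le Kn$, and we are done unless equality holds. In that case, all tokens lie on $y$-counters. Since $\gamma_0$ is the unique smallest $\gamma_i$, we get $W^B_2(z)\le-Kn\gamma_0$, with equality only for $z=ny_0$. For this vector, $W^B_3(z)=K\gamma_0\,f'_0\cdot ne_1\le0$, because the barrier contains the initial configuration.

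*T8.* Let $z\in J_{\mathit{small}_j}$. Subtracting the weight of the produced tokens from the target bound, we have to show

$$W^B(z)\le_{\rm lex}K\big(n_j,\ -\gamma_jn_j,\ -\gamma_j\,f'_j\cdot g'_j\big).\tag{1}$$

By (b), $W^B_1(z)\le Kn_j$. We may assume equality. Then all tokens lie on $y$-counters and $W^A_1(z)=n_j$. Set

$$\mu_i=\sum_{(u,v)\in\Pi_i}z(y_{i,u,v})\,|u|.$$

We have $\sum_i\mu_i=n_j$, and the bound on $W^A_2(z)$ says $\sum_i(i-j)\mu_i\ge0$. Hence

$$\sum_i\gamma_i\mu_i-\gamma_jn_j=\sum_i(i-j)^2\mu_i+2j\sum_i(i-j)\mu_i\ \ge0.$$

If this quantity is positive, (1) holds by its second entry. Otherwise $\mu_i=0$ for all $i\ne j$, so only counters of rule $j$ are occupied. Now the first two entries of $W^A(z)$ meet their bounds exactly. Since $j\ge1$, the bound on the third gives

$$f_j\cdot x\le0\qquad\text{for }x=g_j+\sum z(y_{j,u,v})\,u.$$

As $|x|=n$, the configuration $(\mathrm{src}(j),x)$ lies in the barrier. So does its successor, with counter vector $x'=g'_j+\sum z(y_{j,u,v})\,v$. The inequality $f'_j\cdot x'\le0$ is precisely the comparison of third entries in (1).

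*T9.* Let $z\in J_{\mathit{last}}$ and suppose $W^A_1(z)=n$. Every counter satisfies $W^A_2(c)\ge-\gamma_EW^A_1(c)$, with equality only for the counters $x_{E,l}$. The bound on the second entry therefore forces all tokens onto these counters. But $f'_E=(1,\dots,1)$, so $W^A_3(z)=\gamma_En>0$, a contradiction. Thus $W^A_1(z)\le n-1$, and $z+y_0\in J_{\mathit{lev}}$ by (a). ∎

## 5 Enforcing Convexity

A convex invariant takes averages automatically, but a general Boolean combination does not. We therefore surround each relevant marking with *probes*: further markings, some of which must lie inside the invariant and some outside. Separating the probes uses up all $r$ inequalities and forces the relevant markings into one cell of their arrangement.

### 5.1 Probes

Assume that $\varphi$ depends on all of its $r\ge2$ variables. A *lowering* of $\beta\in\{0,1\}^r$ is obtained by setting none, one, or both of the first two entries to $0$. Call $\beta$ *rejecting* if $\varphi$ vanishes on all its lowerings. We write $\beta\oplus e_j$ for the result of flipping entry $j$. Appendix B proves the following normal form.

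**Lemma 9.** *After permuting and negating variables, $\varphi(0,\dots,0)=0$, and for each $j\in[1,r]$ there is a rejecting $\beta^j$ with $\varphi(\beta^j\oplus e_j)=1$.*

Fix these vectors. Since they are rejecting, $\beta^1(1)=\beta^2(2)=0$. The *pattern* of a vector in $\mathbb Z^r$ without zero entries has a $1$ at each positive entry and a $0$ at each negative one.

For $j\in[1,r]$ and $t\in[1,r^2]$, define $\tau_{j,t}\in\mathbb Z^r$ as follows. Entry $j$ is $0$. The other entries have absolute values $t,t^2,\dots,t^{r-1}$, in this order, and entry $l$ is positive exactly if $\beta^j(l)=1$. Let $d_j=e_j$ if $\beta^j(j)=0$, and $d_j=-e_j$ otherwise. For an integer $M\ge1$, set

$$\Sigma^{+}=\{M\tau_{j,t}+d_j\}_{j,t},\qquad \Sigma^{-}=\{M\tau_{j,t}-d_j\}_{j,t},\qquad \sigma^A=M\tau_{1,1},\qquad \sigma^B=M\tau_{2,1}.$$

The points of $\Sigma^+$ have patterns $\beta^j\oplus e_j$, and those of $\Sigma^-$ have patterns $\beta^j$. The two sets are thus disjoint. The points $\sigma^A$ and $\sigma^B$ are distinct and lie in neither set.

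An inequality *separates* two points if exactly one of them satisfies it.

**Lemma 10.** *The following holds for sufficiently large $M$. Suppose each point of $\Sigma^+\cup\{\sigma^A\}$ is separated from each point of $\Sigma^-$ by one of $r$ inequalities $a_i\cdot\sigma\ge b_i$. Then the vectors $a_1,\dots,a_r$ alone determine which of the inequalities $\sigma^A$ satisfies.*

*Proof.* Let $\Gamma$ bound the maximum row sum norm of the inverses of all Vandermonde matrices with $r$ distinct nodes from $[1,r^2]$. Take $M>r\Gamma$.

Fix $j$. Some inequality, with index $\pi(j)$, separates at least $r$ of the $r^2$ pairs $M\tau_{j,t}\pm d_j$. Write it as $a\cdot\sigma\ge b$. Then $a\ne0$, and we scale so that $\|a\|_\infty=1$. For $r$ values of $t$, we have

$$|a\cdot\tau_{j,t}-b/M|\le1/M.$$

The expression inside the absolute value is a polynomial in $t$ of degree at most $r-1$. Up to sign, its coefficients are $b/M$ and the $a(l)$ with $l\ne j$. Hence all of these have absolute value at most $\Gamma/M<1/r$. It follows that $|a(j)|=1$, and $j$ is the unique position of largest absolute value in $a$. Thus $\pi$ is a permutation, determined by $a_1,\dots,a_r$.

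Now let $j\ge2$ and $\sigma\in\{\sigma^A,\sigma^A-e_1\}$. All entries of $\sigma/M$ have absolute value at most $1$. So $(a\cdot\sigma-b)/M$ differs by less than $1$ from $a(j)\tau_{1,1}(j)\in\{1,-1\}$. Both points therefore satisfy inequality $\pi(j)$ if this product is positive, and neither does otherwise.

Since $\sigma^A-e_1\in\Sigma^-$, the remaining inequality $\pi(1)$ must separate the two points. It thus holds at $\sigma^A$ exactly if $a_{\pi(1)}(1)>0$. ∎

### 5.2 The Petri Net

Fix such an $M$, and let $S$ be the largest absolute value of an entry of a point in $\Sigma^+\cup\Sigma^-\cup\{\sigma^A,\sigma^B\}$. The places of $N_p$ are the counters of $V_p$ together with *control places*: one for each non-derived state, and two places $s_j^+,s_j^-$ for each $j\in[1,r]$.

For a state $q$, one of these points $\sigma$, and $z\in\mathbb N^C$, the marking $m(q,\sigma,z)$ is defined as follows.

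- The counters hold $z$.
- The places $s_j^+$ and $s_j^-$ hold $S+\sigma(j)$ and $S-\sigma(j)$ tokens.
- If $q$ is not derived, its place holds $K$ tokens. If $q=\lambda q_1+(1-\lambda)q_2$, the places $q_1$ and $q_2$ hold $\lambda K$ and $(1-\lambda)K$ tokens. All other state places are empty.

The control part of this marking determines $q$ and $\sigma$, and it always has $D=K+2rS$ tokens. We abbreviate $m(q,z)=m(q,\sigma^{\mathrm{mode}(q)},z)$. The transitions $(t^-,t^+)$ of $N_p$ are:

- **N1:** $(m(q,u),\,m(q',v))$ for each transition $q\to q':u\mapsto v$ of $V_p$.
- **N2:** $(m(q,0),\,m(q,\sigma,0))$ for each state $q$ of mode $A$ and each $\sigma\in\Sigma^+$.
- **N3:** $(m(q,\sigma,0),\,m(\mathit{bad},0))$ for each state $q$ of mode $A$ and each $\sigma\in\Sigma^-$.

Set $m_0=m(o,0)$ and $m_f=m(\mathit{bad},0)$. Every transition consumes and produces $D$ control tokens. A marking with at most $D$ control tokens can therefore enable $t$ only if its control part equals that of $t^-$.

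*Proof of Theorem 1.* **Part 1.** Let $p\in U$, and take $w^A,w^B,c_q,J_q$ from Lemma 7. Let $\bar c$ be the largest $|c_q|$ and $\bar w$ the largest weight, and choose $\Lambda>\bar c\,(1+\bar w)$. For an arbitrary marking with control part $\kappa$ and counter part $z$, put

$$c(\kappa)=\frac1K\sum_{q\text{ not derived}}\kappa(q)\,c_q,\qquad \sigma_j(\kappa)=\kappa(s_j^+)-S,$$

and define the affine functions

$$\begin{aligned}
h_1&=c(\kappa)+\Lambda\sigma_1(\kappa)-w^A\cdot z,\\
h_2&=c(\kappa)+\Lambda\sigma_2(\kappa)-w^B\cdot z,\\
h_j&=\sigma_j(\kappa)\qquad(3\le j\le r).
\end{aligned}$$

Each $h_j$ is bounded above by a constant times $|\kappa|+1$. For a large integer $\Lambda'$, the $r$ inequalities

$$h_j\ge\Lambda'\,(|\kappa|-D)$$

therefore all fail whenever $|\kappa|>D$. Let $I$ be the $\varphi$-set they define. Since $\varphi(0,\dots,0)=0$, the markings of $I$ have at most $D$ control tokens.

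At a marking $m(q,\sigma,z)$, the right-hand sides vanish, and $c(\kappa)=c_q$ by Lemma 7. If $\sigma(j)<0$, inequality $j$ fails. If $\sigma(j)>0$, it holds provided that $j\ge3$ or $z\in J_q$. Here we use that $z\in J_q$ implies $|z|\le\bar c$. This has three consequences.

1. If $\sigma\in\Sigma^-$, the truth vector is a lowering of some $\beta^j$. So $m(q,\sigma,z)\notin I$.
2. If $\sigma\in\Sigma^+$ and $z\in J_q$, the truth vector is some $\beta^j\oplus e_j$. So $m(q,\sigma,z)\in I$.
3. We have $m(q,z)\in I$ if and only if $z\in J_q$. Indeed, in mode $A$, the first inequality says exactly that $z\in J_q$. If it holds, the truth vector is $\beta^1\oplus e_1$. Otherwise, the truth vector is a lowering of $\beta^1$. In mode $B$, the same argument applies to the second inequality and $\beta^2$.

By the third point and stability, $I$ contains $m_0$ and is closed under N1. By the second and third, it is closed under N2. By the first, N3 is never enabled in $I$. Finally, a marking in ${\uparrow}m_f$ has more than $D$ control tokens or has the form $m(\mathit{bad},z)$. In both cases it lies outside $I$.

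**Part 2.** Let $p\notin U$, and suppose that $I$ is a separating inductive set of one of the two kinds. Put $J_q=\{z\mid m(q,z)\in I\}$. By T12, $J_{\mathit{bad}}$ is empty. We claim that there is a closed convex $\Omega\subseteq\mathbb R^P$ with

$$\{m(q,z)\mid q\text{ has mode }A,\ z\in J_q\}\ \subseteq\ \Omega\cap\mathbb N^P\ \subseteq\ I.\tag{2}$$

This is immediate if $I$ is closed convex. Otherwise, $I$ is a Boolean combination of half spaces $k_i\cdot m\ge c_i$, and by adding unused ones we may assume there are exactly $r$.

Let $q$ have mode $A$, and let $z\in J_q$. By N2, $m(q,\sigma,z)\in I$ for all $\sigma\in\Sigma^+$. By N3 and $J_{\mathit{bad}}=\emptyset$, we have $m(q,\sigma,z)\notin I$ for all $\sigma\in\Sigma^-$. Substituting $m(q,\sigma,z)$ into the half spaces thus gives $r$ inequalities in $\sigma$ that meet the hypothesis of Lemma 10. Their coefficients are

$$a_i(j)=k_i(s_j^+)-k_i(s_j^-),$$

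which do not depend on $q$ or $z$. Hence every marking on the left of (2) has the same truth vector as $m_0$. Define $\Omega$ by $k_i\cdot m\ge c_i$ for the inequalities that hold at $m_0$, and by $k_i\cdot m\le c_i-1$ for the others. This proves (2).

By N1, the family $(J_q)$ is closed under the transitions of $V_p$. For a derived state $q=\lambda q_1+(1-\lambda)q_2$, we have

$$m(q,\lambda z_1+(1-\lambda)z_2)=\lambda\,m(q_1,z_1)+(1-\lambda)\,m(q_2,z_2)$$

whenever the average of $z_1$ and $z_2$ is integral. By (2), the family is therefore stable. Lemma 6 gives $m(\mathit{lev},ny_0)\in\Omega$ for all $n\ge p$. As $\Omega$ is closed and convex, it contains

$$\lim_{n\to\infty}\Big(\big(1-\tfrac1n\big)\,m(o,0)+\tfrac1n\,m(\mathit{lev},ny_0)\Big)=m(o,y_0).$$

This marking lies in $I$, and T11 leads from it to $m_f$. This is a contradiction.

**Part 3.** By Lemma 4, the parameter $p$ affects only the arc weights arising from T1, T6, and T8. No transition enters a derived state or a point of $\Sigma^-$. Consequently, executions from $m_0$ visit only the states $o$, $\mathit{lev}$, $\mathit{up}$, $\mathit{ref}$, $\mathit{unpack}_0$, and $\mathit{data}_0$. Note that $o$ occurs only with empty counters, so T11 never fires. All reachable markings have $D$ control tokens and at most $Kp$ counter tokens, and none of them marks the place $\mathit{bad}$. ∎

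## 6 Conclusion and Outlook

We have shown that invariant synthesis for Petri nets is undecidable for every Boolean template that depends on two or more half spaces. A refinement loop for such a template can be guaranteed to find an invariant when one exists, but it cannot also terminate on all negative instances. The single half space of Chini and Furbach is the only non-constant template outside the scope of the theorem. Our construction needs both weight vectors and says nothing about that case.

The number of places in our nets is fixed but large, and we have not tried to reduce it. It would be interesting to determine the dimension at which two inequalities become undecidable. The reduction also relies on arc weights greater than one to mark derived states, so it leaves open what happens for nets with unit weights.

## References

1. Yu. Ya. Breitbart. Essential variables of functions of the algebra of logic. *Dokl. Akad. Nauk SSSR* 172(1):9–10, 1967.
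2. P. Chini and F. Furbach. Petri net invariant synthesis. arXiv:2105.03096, 2021.
3. M. Colón, S. Sankaranarayanan, and H. Sipma. Linear invariant generation using non-linear constraint solving. In *CAV*, 2003.
4. C. Dufourd, A. Finkel, and Ph. Schnoebelen. Reset nets between decidability and undecidability. In *ICALP*, 1998.
5. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell. On the Monniaux problem in abstract interpretation. *J. ACM* 72(2), 2025.
6. S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16(2):285–296, 1966.
7. S. Gulwani, S. Srivastava, and R. Venkatesan. Program analysis as constraint solving. In *PLDI*, 2008.
8. M. Hack. The equality problem for vector addition systems is undecidable. *Theor. Comput. Sci.* 2(1):77–95, 1976.
9. T. Karimov, J. Ouaknine, and J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.
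10. J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. *Log. Methods Comput. Sci.* 6(3), 2010.
11. Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
12. R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297:337–354, 2003.
13. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56(4):385–389, 2019.
14. D. Monniaux. Completeness in static analysis by abstract interpretation, a personal point of view. arXiv:2211.09572, 2022.
15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
16. A. Salomaa. On essential variables of functions, especially in the algebra of logic. *Ann. Acad. Sci. Fenn. Ser. A I* 339, 1963.
17. S. Sankaranarayanan, H. Sipma, and Z. Manna. Petri net analysis using invariant generation. In *Verification: Theory and Practice*, pages 682–701. Springer, 2003.
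18. S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.
19. M. Triebel and J. Sürmeli. Characterizing stable inequalities of Petri nets. In *PETRI NETS*, pages 266–286, 2015.

## Appendix A. Proof of Lemma 8

Let $G\ge1$ bound the absolute values of all entries of $\theta$ and of the vectors $W(c)$. Put $G'=G(G+2)$ and take $R>2G'$. Then $\omega\cdot W(c)\ge R^2-GR-G>0$.

For $z\in\mathbb N^C$, let $\delta=W(z)-\theta$. Since $|z|\le W_1(z)\le|\delta_1|+G$, we have

$$|\delta_2|,\,|\delta_3|\ \le\ G|z|+G\ \le\ G'\max(1,|\delta_1|).$$

If $\delta_1\ne0$, then $|R\delta_2+\delta_3|\le2RG'|\delta_1|<R^2|\delta_1|$. If $\delta_1=0$ and $\delta_2\ne0$, then $|\delta_3|\le G'<R|\delta_2|$. So $\omega\cdot\delta$ has the sign of the first non-zero entry of $\delta$, and it vanishes if there is none. ∎

## Appendix B. Proof of Lemma 9

Call a Boolean function *full* if it depends on all its variables.

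*Claim 1. Let $h$ be full, with at least two variables, and let $l$ be an index. Then there are $i\ne l$ and $b\in\{0,1\}$ such that $h|_{x_i=b}$ depends on all remaining variables.*

There are restrictions $h|_{x_i=b}$ with $i\ne l$ that depend on $x_l$. Among them, choose one that depends on a largest set $X$ of variables. Suppose some $x_j$ with $j\ne i$ is missing from $X$. Then $j\ne l$.

Setting $x_i=b$ in either of $h|_{x_j=0}$ and $h|_{x_j=1}$ gives $h|_{x_i=b}$. Both functions therefore depend on all of $X$. If neither depended on $x_i$, they would be equal, and $h$ would not depend on $x_j$. So one of them depends on all of $X\cup\{x_i\}$. This contradicts maximality and proves the claim.

Let $h^{i}(\beta)=h(\beta)\vee h(\beta')$, where $\beta'$ is $\beta$ with entry $i$ set to $0$.

*Claim 2. Under the same assumptions, there is an $i\ne l$ such that, after possibly negating $x_i$, the function $h^{i}$ is full.*

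Take $i$ and $b$ from Claim 1, and negate $x_i$ if necessary to obtain $b=0$. Let $h_0,h_1$ be the two restrictions of $h$ in $x_i$. Those of $h^{i}$ are $h_0$ and $h_0\vee h_1$. If they differ, $h^{i}$ is full. Otherwise $h_1\le h_0$. Negating $x_i$ then makes $h$ monotone in $x_i$, so that $h^{i}=h$ is full. This proves the claim.

Apply Claim 2 to $\varphi$, and rename the chosen variable $x_1$. Apply it again to $\varphi^{1}$ with $l=1$, and rename the chosen variable $x_2$. Renaming or negating variables other than $x_1$ commutes with forming $\varphi^{1}$. We may thus assume that $\psi=(\varphi^{1})^{2}$ is full. The zeros of $\psi$ are exactly the rejecting vectors.

Fix $j$, and choose $\beta$ with $\psi(\beta)=0$ and $\psi(\beta\oplus e_j)=1$. Some lowering $\eta$ of $\beta\oplus e_j$ has $\varphi(\eta)=1$. We have $\eta(j)\ne\beta(j)$, since otherwise $\eta$ would be a lowering of $\beta$. Hence $\beta^j=\eta\oplus e_j$ is a lowering of $\beta$. It is rejecting, and $\varphi(\beta^j\oplus e_j)=1$.

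Finally, lower a rejecting vector so that its first two entries are $0$. Negating suitable variables among $x_3,\dots,x_r$ turns it into the zero vector. These negations commute with lowering, so they preserve the property just established. ∎
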